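# Computing the largest generalized eigenpair at nearly the rate of the best preconditioner in a dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the eigenproblem $Ax=\lambda Bx$, where $A$ is symmetric, $B$ is positive definite, and both are accessible only through matrix-vector products. Fast computation of the largest eigenpair calls for a preconditioner for $H=\lambda_1B-A$, a matrix which is unknown until the problem is solved.

We show that it suffices to know a dictionary of positive semidefinite matrices $T_1,\dots,T_N$, given in factored form. Suppose that some unknown nonnegative combination $T$ of them is positive definite, and that the eigenvalues of $TH$, apart from the $m\ge1$ smallest, lie within a factor $\kappa$ of one another. Then a randomized limited-memory algorithm finds, with probability at least $1-\delta$, a vector whose Rayleigh quotient is within $\varepsilon$ of $\lambda_1$. In exact arithmetic, it uses $m\sqrt\kappa$ products, times a factor polylogarithmic in the dimension, $N$, $\kappa$, $1/\varepsilon$, $1/\delta$, and a bound on the condition numbers of $B$ and $T$. No initial approximation and no spectral gap are required.

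Of the order of $m\sqrt\kappa$ products are necessary in the worst case, even when the preconditioner is known.

**Key words:** Generalized eigenproblem, preconditioning, diagonal updating, limited-memory algorithms, matrix-vector complexity.

**AMS Subject Classification:** 65F15, 65F08, 65Y20, 68W20

## 1 Introduction

Mongeau and Torki [19] studied optimization methods for the largest eigenpair of $Ax=\lambda Bx$ when no factorization is affordable. They hoped to improve on the Lanczos method both in storage and in the number of matrix-vector products. In their experiments Lanczos still needed the fewest products, and they expected the gain to come from preconditioning. In particular, they suggested combining a limited-memory multi-dimensional search with a diagonal matrix updated during the run [19, Subsection 3.7].

This raises a basic question. Can an eigensolver which adapts its preconditioner as it goes be as fast as one which is handed the best preconditioner in advance? We prove that it can, up to logarithmic factors, when preconditioners are compared through their condition numbers after removal of a few small eigenvalues. The result covers diagonal matrices and, more generally, the nonnegative combinations of any finite dictionary.

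Our benchmark is that of Knyazev [16]: the preconditioned conjugate gradient method applied to $(\lambda_1B-A)x=0$, with $\lambda_1$ known. If all but $m$ small eigenvalues of the preconditioned matrix lie within a factor $\kappa$, the classical estimates [4] give $m\sqrt\kappa$ iterations, up to logarithms.

For a *given* preconditioner, the sharp estimate of Knyazev and Neymeyr [17] has no square root and requires a good starting vector. The condition on the start is relaxed, but not removed, in [1], and the accelerated method of [21] is also local. Global accelerated bounds come from shift-and-invert techniques [3, 12]. For pencils, they scale like the square root of the condition number of $B$ divided by the relative gap.

The *search* for a preconditioner has mostly been studied for linear systems; see [9, 11, 14]. The multipreconditioned conjugate gradient method [6] combines $N$ preconditioners, at a cost of $N$ products per step. The closest work is that of Jambulapati et al. [14]. For a positive definite matrix, they compute a nearly optimal diagonal scaling with about $\kappa^{3/2}$ products. They treat general dictionaries, used to approximate the matrix rather than its inverse, with about $\kappa^2$ products. They ask whether $\sqrt\kappa$ can be reached.

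The eigenproblem adds two obstacles. The matrix $\lambda_1B-A$ is singular, and it is unknown. The matrices $\sigma B-A$ which we can apply need not be well preconditioned by any combination from the dictionary. We therefore do not compute a good preconditioner at all. We construct an iteration whose residual estimate holds for all combinations simultaneously, and we show that each failure of this iteration yields progress of another kind.

Section 2 states the upper bound and proves a lower bound. Section 3 presents the algorithm and proves the upper bound. We conclude in Section 4.

We end with some notation. Matrices are real and of order $n$ unless otherwise stated. The eigenvalues of the pencil are $\lambda_1\ge\dots\ge\lambda_n$, and
$$\rho(x):=\frac{\langle Ax,x\rangle}{\langle Bx,x\rangle},\qquad H:=\lambda_1B-A\succeq0 .$$
For $C\succeq0$ we write $\|x\|_C^2:=\langle Cx,x\rangle$, so that $\lambda_1-\rho(x)=\|x\|_H^2/\|x\|_B^2$. The spectral condition number is denoted by $\operatorname{cond}$. We work in exact real arithmetic, with elementary functions and independent Gaussian and uniform samples.

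## 2 The cost of the largest eigenpair under an unknown preconditioner

A *dictionary* is a list of nonzero matrices $T_i=F_iF_i^T$, $1\le i\le N$, where the factors $F_i$ are given and have at most $n$ columns. A *pass* through the dictionary is one product with each $F_i$ and each $F_i^T$.

We scale the problem so that, for some known $K\ge1$,
$$\|A\|\le1,\qquad K^{-1}I\preceq B\preceq I. \tag{1}$$
Let $1\le m<n$ and $\kappa\ge1$. Our only other assumption is the following.

**(P)** *There is a positive definite matrix $T=\sum_iw_i^*T_i$, with $w_i^*\ge0$ and $\operatorname{cond}(T)\le K$, such that the eigenvalues $0=\mu_1\le\dots\le\mu_n$ of $TH$ satisfy $\mu_n\le\kappa\,\mu_{m+1}$.*

**Theorem 2.1** *Assume (1) and (P). Let $\varepsilon,\delta\in(0,1)$, and set $L:=\ln\bigl(2nNK\kappa/(\varepsilon\delta)\bigr)$. Algorithm 5 below is given the dictionary and $m,\kappa,K,\varepsilon,\delta$, but neither $T$ nor $\lambda_1$. Then*

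*i) with probability at least $1-\delta$, it returns $x\ne0$ with $\lambda_1-\rho(x)\le\varepsilon$;*

*ii) it uses $O(m\sqrt\kappa\,L^9)$ products with $A$ and $B$ and passes through the dictionary, with $O(nmL^2+N)$ further operations per product;*

*iii) besides the dictionary, it stores $O(mL^2)$ vectors and $O(N)$ scalars.*

*The implied constants are absolute.*

If $\lambda_1$ is simple, the squared sine of the $B$-angle between $x$ and the eigenvector is at most $\varepsilon/(\lambda_1-\lambda_2)$. Thus, for given $m$ and $\kappa$, the gap enters only through a logarithm, even when the eigenvector is wanted.

Here are three special cases.

- With the dictionary $\{I\}$, $m=1$ and $\lambda_1$ simple, one may take $\kappa=\operatorname{cond}(B)(\lambda_1-\lambda_n)/(\lambda_1-\lambda_2)$. Up to logarithms, this gives the Lanczos bound for $B=I$, and the shift-and-invert bound in general.
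- With the coordinate vectors as factors $F_i$, the algorithm competes with every diagonal preconditioner of condition number at most $K$. A pass costs $O(n)$ operations. This is the situation envisaged in [19].
- With subdomain solvers, or the basis functions of all levels of a mesh hierarchy, it competes with all weighted additive Schwarz or additive multilevel preconditioners of condition number at most $K$.

The competitor may also use an arbitrary coarse space. Indeed, suppose that $T+C$, where $C\succeq0$ has rank at most $m-1$, gives a ratio $\mu_n/\mu_2\le\kappa$. By interlacing, $T$ itself gives $\mu_n\le\kappa\mu_{m+1}$.

If $m$ and $\kappa$ are unknown, one runs the algorithm with $(\min\{2^a,n-1\},4^b)$, in increasing order of $a+b$, and keeps the best vector found. For any pair satisfying (P), conclusion i) then holds after $O(m\sqrt\kappa\,L^{10})$ products, although no stopping certificate is provided.

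The next result shows that knowing $T$ could save only logarithmic factors in the worst case. It is a short consequence of a theorem of Braverman et al. [5].

**Theorem 2.2** *There are absolute constants $c,\delta_0,\kappa_0>0$ with the following property. For all $m\ge1$ and $\kappa\ge\kappa_0$, there is a dimension $n\le m\sqrt\kappa$ in which at least $c\,m\sqrt\kappa$ products with $A$ are needed, in the worst case, by any randomized algorithm which achieves i) with $\varepsilon=1/(25m^2\kappa)$ and $\delta=\delta_0$ on all problems satisfying (1) and (P) with $B=T=I$.*

**Proof:** Let $Q=XX^T$, where $X$ is $n$-by-$n$ with independent $N(0,1/n)$ entries, and let $q_1\le\dots\le q_n$ be its eigenvalues. The Wishart lower bound of [5, Section 3], with $\beta=1/2$, provides constants $p_0,C_1,C_2>0$ such that, for all large $n$:

- any algorithm making at most $n/2$ adaptive products with $Q$ estimates $q_1$ with an error of at least $1/(4n^2)$, with probability at least $p_0$;
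- with probability at least $1-p_0/2$, we have $q_1\le C_1/n^2$, $q_2-q_1\ge C_2/n^2$ and $q_n<5$.

For $4\le m<n$, set $j:=\lfloor m/2\rfloor$, and let $Q'$ be a principal submatrix of order $n-j$. The mean of the inverse Wishart distribution gives
$$\mathbb E\operatorname{tr}Q'^{-1}=\frac{n(n-j)}{j-1}\le\frac{5n^2}m .$$
By interlacing, $q_{m+1}\ge(m+1-j)/\operatorname{tr}Q'^{-1}$. Markov's inequality then gives $q_{m+1}\ge p_0m^2/(40n^2)$ with probability at least $1-p_0/4$.

We use this estimate when $m$ exceeds a large constant, and the bound on $q_2-q_1$ otherwise. We obtain an absolute $c_1\in(0,1]$ such that, with probability at least $1-3p_0/4$,
$$q_{m+1}-q_1\ge c_1m^2/n^2,\qquad q_n<5 .$$

Take $n:=\lfloor m\sqrt{c_1\kappa/5}\rfloor$. For $\kappa_0$ large enough, $n$ is large and exceeds $m$. On the above event, $A:=-Q/5$ satisfies (1) and (P) with $B=T=I$.

Suppose that an algorithm achieves i), with $\delta_0:=p_0/8$, within $n/2-1$ products. One more product gives $\rho(x)$, and hence $q_1$ within $5\varepsilon<1/(4n^2)$, except with probability at most $7p_0/8$. This is a contradiction. □

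## 3 An algorithm for computing the largest eigenpair

The algorithm performs inverse iteration with a shift $\sigma$ slightly above $\lambda_1$. The linear systems are handled by the inner iteration of Subsections 3.1 and 3.2, which can stall for two reasons.

- The term $(\sigma-\lambda_1)B$ may be large when measured with $T$. Subsection 3.3 turns this into an improved Rayleigh quotient.
- The $m$ small eigenvalues may interfere. Subsection 3.4 shows that this happens only about $m$ times.

Subsection 3.5 deals with the choice of the shift.

We scale the dictionary so that $\operatorname{tr}T_i=1$, and write $|v|_i:=\|F_i^Tv\|$. We set
$$C_*:=10^8,\qquad R:=\frac{4C_*K^2nN\kappa}{\varepsilon\delta},\qquad \ell:=\lceil8\ln R\rceil=O(L).$$
By (1), $|\lambda_j|\le K$ and $\|H\|\le2K$. We may assume that $\|H\|\ge\varepsilon/K$, since otherwise every nonzero vector is accurate enough. We scale $T$ so that $\mu_n=1$. Then $\lambda_{\min}(T)\|H\|\le1\le\|T\|\,\|H\|$, so the spectrum of $T$ lies in $[1/(2K^2),K^2/\varepsilon]$.

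Until Subsection 3.5, we fix a shift with $\varepsilon/(4C_*)\le\sigma-\lambda_1\le K$, and set
$$G:=(\sigma-\lambda_1)B,\qquad M:=\sigma B-A=H+G .$$
Then
$$\text{the spectra of }G,\ M\text{ and }T\text{ lie in }[1/R,R]. \tag{2}$$
Since $HTH\preceq H\preceq M$, we also have
$$\|My\|_T^2\le2\|y\|_M^2+2\|Gy\|_T^2\quad\text{for all }y. \tag{3}$$
The matrices $G$, $H$ and $T$ appear only in the analysis.

The algorithm keeps a search subspace $\Omega$. Let $P$ be the $M$-orthogonal projector onto the $M$-orthogonal complement of $\Omega$, and let
$$\hat M:=MP=P^TMP,\qquad 0\preceq\hat M\preceq M,$$
be the deflated matrix [20]. We store an $M$-orthonormal basis of $\Omega$ and its image under $M$. A product with $\hat M$ then costs one product with $M$ and $O(n\dim\Omega)$ operations.

### 3.1 Updating the weights

We attach a scale $\nu_i>0$ to each element of the dictionary. For $\theta\in\mathbb R^n$, define
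$$\psi_i(\theta,\nu):=R^{-6}\Bigl(\cosh\frac{|\theta|_i}{\sqrt{\nu_i}}-1\Bigr),\qquad \Psi:=\sum_i\psi_i,\qquad w_i:=\frac{\psi_i}{\nu_i},\qquad W:=\sum_iw_iT_i .$$
The power series of $\cosh$ shows that
$$\psi_i(\theta,\nu')\le\frac{\nu_i}{\nu_i'}\,\psi_i(\theta,\nu)\quad\text{whenever }\nu_i'\ge\nu_i. \tag{4}$$

The function $\Psi$ will serve as a kinetic energy, and a step will be stable when $\lambda_{\max}(W\hat M)$ is small. The following procedure restores this condition by raising the scales. It records each increase in a list $Y$ of *witness* vectors. The use of a trace potential with Gaussian sketches comes from solvers for packing semidefinite programs, such as [2].

**Algorithm 1 (Updating the weights)**
*Given $\theta$ and $\nu$, repeat $1000\,\ell$ times:*

- *With the current weights, and standard Gaussian vectors $g_i$, compute*
$$y:=(W\hat M)^\ell\sum_i\sqrt{w_i}\,F_ig_i,\qquad a_i:=|\hat My|_i^2,\qquad S:=\sum_iw_ia_i .$$
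- *If $S>\|y\|_{\hat M}^2/256$, choose $s>0$ such that each of the sets $\{i: sa_i\le\nu_i\}$ and $\{i: sa_i\ge\nu_i\}$ contributes at least $S/2$ to the sum $S$. Replace every $\nu_i$ with $\nu_i+sa_i$, and append $\sqrt s\,y/32$ to $Y$.*

The number $s$ is a weighted median of the ratios $\nu_i/a_i$. The first of the two sets will pay for the witness, and the second will reduce $W$.

**Lemma 3.1** *In Algorithm 1,*

*i) whenever a witness $y'$ is appended, $\Psi$ decreases by at least $\|y'\|_{\hat M}^2$;*

*ii) if $\lambda_{\max}(W\hat M)\le1/4$ on entry, then $\lambda_{\max}(W\hat M)\le1/64$ on exit, with probability at least $1-R^{-8}$.*

**Proof:** By (4), no $\psi_i$ increases. If $sa_i\le\nu_i$, then $\psi_i$ decreases by at least $\psi_isa_i/(\nu_i+sa_i)\ge sw_ia_i/2$. The total decrease is thus at least $sS/4\ge s\|y\|_{\hat M}^2/1024$. This proves i).

For ii), consider one repetition, and set
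$$X_i:=w_i\hat M^{1/2}T_i\hat M^{1/2},\qquad X:=\sum_iX_i,\qquad p:=2\ell+2,\qquad\Phi:=\operatorname{tr}X^p .$$
The vector $\hat M^{1/2}y$ is centred Gaussian with covariance $X^{p-1}$. Hence
$$\beta_i:=\mathbb E\,w_ia_i=\operatorname{tr}(X_iX^{p-1}),\qquad\sum_i\beta_i=\Phi,\qquad\mathbb E(w_ia_i)^2\le3\beta_i^2 .$$

Suppose that $\Phi>64^{-p}$. Since $n^{1/p}\le2$, Hölder's inequality gives
$$\mathbb E\|y\|_{\hat M}^2=\operatorname{tr}X^{p-1}\le2\Phi^{1-1/p}\le128\,\Phi .$$
The outcomes for which the test fails therefore contribute at most $\Phi/2$ to $\mathbb ES=\Phi$.

Let $J:=\{i:sa_i\ge\nu_i\}$ if the test succeeds, and $J:=\emptyset$ otherwise. Omitting the indices with $\beta_i=0$, the Cauchy-Schwarz inequality gives
$$\frac\Phi4\le\mathbb E\sum_{i\in J}w_ia_i\le\Bigl(\mathbb E\sum_{i\in J}\beta_i\Bigr)^{1/2}\Bigl(\sum_i\frac{\mathbb E(w_ia_i)^2}{\beta_i}\Bigr)^{1/2}.$$
The last sum is at most $3\Phi$, so $\mathbb E\sum_{i\in J}\beta_i\ge\Phi/48$.

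Let primes denote values after the repetition. By (4), $w_i'\le w_i$ for all $i$, and $w_i'\le w_i/4$ for $i\in J$. In particular, $0\preceq X'\preceq X$. If $v$ is a unit eigenvector of $X'$ with eigenvalue $\xi$, Jensen's inequality gives
$$\langle X^{p-1}v,v\rangle\ge\langle Xv,v\rangle^{p-1}\ge\xi^{p-1}.$$
Multiplying by $\xi$ and summing over an eigenbasis, we get
$$\Phi'\le\operatorname{tr}(X'X^{p-1})\le\Phi-\frac34\sum_{i\in J}\beta_i .$$
Thus $\Phi$ never increases, and $\mathbb E\Phi'\le(1-1/64)\Phi$ as long as $\Phi>64^{-p}$.

On entry, $\Phi\le n4^{-p}\le2^{-p}$. By Markov's inequality and $p\le4\ell$, the probability that $\Phi>64^{-p}$ on exit is at most
$$32^pe^{-1000\ell/64}\le e^{-\ell}\le R^{-8}.$$
Since $\lambda_{\max}(W\hat M)\le\Phi^{1/p}$, this proves ii). □

### 3.2 An inner iteration valid for all preconditioners at once

Let $b$ be orthogonal to $\Omega$, and set
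$$f(x):=\tfrac12\|x\|_M^2-\langle b,x\rangle,\qquad \hat f(x):=f(Px)=\tfrac12\|x\|_{\hat M}^2-\langle b,x\rangle .$$
Both functions are bounded below by $-\frac12\|b\|_{M^{-1}}^2$.

We follow the motion with potential energy $\hat f$ and kinetic energy $\Psi$. The momentum is the sum of the past residuals. A bound on the energy therefore makes the average of $q$ residuals of order $1/q$, which accounts for the square root in Theorem 2.1.

Non-quadratic kinetic energies appear in [18], hyperbolic potentials in [13], accumulated coordinate scales in [10], and the use of a predicted gradient for acceleration in [8].

**Algorithm 2 (Inner iteration)**
*Given $\Omega$, a unit vector $b\perp\Omega$ and $\alpha\ge1$, set $q:=\lceil128\,\ell^{3/2}\sqrt\alpha\,\rceil$, $x_0:=\theta_0:=0$, $r_0:=b$, $Y:=\emptyset$, and $\nu_i:=16\ell\,(|b|_i^2+R^{-3})$. For $k=0,\dots,q-1$ do*

- *Update $\nu$ and $Y$ by Algorithm 1, with $\theta=\theta_k$;*
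- *Compute $d_k:=\nabla_\theta\Psi(\theta_k+r_k,\nu)$, and set*
$$x_{k+1}:=x_k+d_k,\qquad r_{k+1}:=r_k-\hat Md_k,\qquad\theta_{k+1}:=\theta_k+r_{k+1};$$
- *Add $16\ell\,|\hat Md_k|_i^2$ to every $\nu_i$, and append $d_k/32$ to $Y$.*

*Return $\bar x:=P(x_1+\dots+x_q)/q$, $x^+:=Px_q$, and the list $Y$ with each $y$ replaced by $Py$.*

For a general $b\ne0$, we run the algorithm on $b/\|b\|$ and multiply the outputs by $\|b\|$. For $b=0$, all outputs are zero. A run costs $O(q\ell^2)$ products and passes.

**Theorem 3.2** *With probability at least $1-qR^{-8}$, the outputs of Algorithm 2 satisfy*
$$f(\bar x)\le0,\qquad\sum_{y\in Y}\|y\|_M^2\le-f(x^+), \tag{5}$$
*and, for every nonnegative combination $T$ of the dictionary with spectrum in $[1/R,R]$,*
$$\alpha\,\|b-M\bar x\|_T^2\le\|b\|_T^2+\sum_{y\in Y}\|My\|_T^2. \tag{6}$$

**Proof:** By homogeneity, we may take $\|b\|=1$. Suppose that every call of Algorithm 1 which is entered with $\lambda_{\max}(W\hat M)\le1/4$ ends with $\lambda_{\max}(W\hat M)\le1/64$. By Lemma 3.1, this has probability at least $1-qR^{-8}$.

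We prove by induction that, at the start of step $k$, we have $\lambda_{\max}(W\hat M)\le1/4$ and
$$\Psi(\theta_k,\nu)+\hat f(x_k)+\sum_{y\in Y}\|y\|_{\hat M}^2\le0. \tag{7}$$
Both statements are clear for $k=0$. By Lemma 3.1 i), the call of Algorithm 1 preserves (7). Let $\nu$ and $W$ denote the values after this call.

*The residual is small relative to the scales.* Since $\hat f\ge-R/2$, inequality (7) gives $\psi_i\le R/2$. The scales never decrease, so
$$|\theta_j|_i\le\ell\sqrt{\nu_i}\quad\text{for all }j\le k\text{ and all }i. \tag{8}$$
For $0\le j\le k$ with $k-j\le4\ell$, the update of the scales gives
$$|r_k-r_j|_i^2\le4\ell\sum_{s<k}|\hat Md_s|_i^2\le\nu_i/4 .$$
If $k<4\ell$, we compare $r_k$ with $r_0$, for which $|r_0|_i\le\sqrt{\nu_i}/4$. Otherwise, we compare it with the average of the last $4\ell$ residuals. This average equals $(\theta_k-\theta_{k-4\ell})/(4\ell)$, and its seminorm is at most $\sqrt{\nu_i}/2$ by (8). In both cases,
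$$|r_k|_i\le\sqrt{\nu_i}. \tag{9}$$

*The energy decreases.* Write $\eta:=\theta_k+r_k$ and $u:=\hat Md_k$, so that $\theta_{k+1}=\eta-u$. Let $\nu'$ be the scales at the end of the step, and set $h_i:=\psi_i+R^{-6}$. From $\cosh(a+1)\le e\cosh a$, from (9), and from $\nu_i'\ge\nu_i+|u|_i^2$, we get
$$h_i(\eta,\nu)\le e\,h_i(\theta_k,\nu),\qquad h_i(\eta-u,\nu')\le e\,h_i(\eta,\nu). \tag{10}$$
We claim that
$$h_i(\eta-u,\nu')\le h_i(\eta,\nu)-\langle\nabla_\theta h_i(\eta,\nu),u\rangle+e\,h_i(\eta,\nu)\frac{|u|_i^2}{\nu_i}. \tag{11}$$
The function $v\mapsto\cosh\|v\|$ is convex, and its gradient and Hessian have norm at most $\cosh\|v\|$. If $|u|_i^2\le\nu_i$, then (11) follows from $h_i(\cdot,\nu')\le h_i(\cdot,\nu)$ and Taylor's formula. If $|u|_i^2>\nu_i$, the inner product in (11) is at most $h_i(\eta,\nu)|u|_i^2/\nu_i$. The right-hand side is then at least $e\,h_i(\eta,\nu)$, and (10) applies.

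Next,
$$\sum_i\frac{h_i(\theta_k,\nu)}{\nu_i}T_i=W+W_0,\qquad\text{where }W_0:=R^{-6}\sum_i\frac{T_i}{\nu_i}\preceq R^{-2}I .$$
Hence $e^2\lambda_{\max}\bigl((W+W_0)\hat M\bigr)\le e^2/32\le1/4$. By (10), the next matrix $W$ is at most $e^2(W+W_0)$. This proves the first induction statement.

Summing (11) over $i$ and using (10), we obtain
$$\Psi(\theta_{k+1},\nu')\le\Psi(\eta,\nu)-\|d_k\|_{\hat M}^2+\tfrac14\|d_k\|_{\hat M}^2 .$$
By convexity, $\Psi(\eta,\nu)\le\Psi(\theta_k,\nu)+\langle d_k,r_k\rangle$. Moreover,
$$\hat f(x_{k+1})=\hat f(x_k)-\langle d_k,r_k\rangle+\tfrac12\|d_k\|_{\hat M}^2 .$$
Thus $\Psi+\hat f$ decreases by at least $\frac14\|d_k\|_{\hat M}^2$, which pays for the new witness. The induction is complete.

*Conclusion.* Statement (5) follows from (7) and the convexity of $\hat f$. For (6), note that $\theta_q=q(b-M\bar x)$, and that the final scales satisfy
$$\nu_i\le16\ell\Bigl(|b|_i^2+R^{-3}+2^{10}\sum_{y\in Y}|My|_i^2\Bigr),$$
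where $Y$ is the returned list.

Let $T=\sum_iw_i^*T_i$ have its spectrum in $[1/R,R]$. Then
$$R^{-3}\sum_iw_i^*=R^{-3}\operatorname{tr}T\le1/R\le\|b\|_T^2 .$$
We square (8) for $j=k=q$, multiply by $w_i^*$, and sum over $i$. This gives
$$q^2\|b-M\bar x\|_T^2\le2^{14}\ell^3\Bigl(\|b\|_T^2+\sum_{y\in Y}\|My\|_T^2\Bigr),$$
and (6) follows from the choice of $q$. □

We call a run *valid* if (5) and (6) hold. From now on, $T$ is again the matrix of assumption (P).

### 3.3 Exploiting a failure caused by $B$

Call a vector $z\ne0$ *good* if $\|z\|_M^2\le C_*\|z\|_G^2$. A good vector satisfies
$$\lambda_1-\rho(z)\le C_*(\sigma-\lambda_1). \tag{12}$$
For a list $Y$ of vectors, not all zero, set
$$\gamma(Y):=\frac{\sum_{y\in Y}\|Gy\|_T^2}{\sum_{y\in Y}\|y\|_M^2}\le R^2 .$$
We write $\gamma(z)$ for a single vector, and we set $\gamma(Y):=0$ for a zero list.

When $\gamma(Y)\le1$, inequality (3) lets us combine (5) with (6). The algorithm cannot test this condition, since it involves $T$. We show that, when the condition fails, the witnesses lead to a good vector. The principle of profiting from a violated assumption is familiar from [7].

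A *Gaussian combination* of $Y$ is a vector $\sum_{y\in Y}\xi_yy$ with independent standard Gaussian coefficients. It can be accumulated during a run, so witness lists are never stored.

**Algorithm 3 (Amplifying the witnesses)**
*Given a list $Y$, let $z_0$ be a Gaussian combination of it. For $j=0,\dots,\ell-1$ do*

- *Report $z_j$ as a candidate;*
- *Run Algorithm 2 with $\Omega=\{0\}$, $b=Bz_j$ and $\alpha=4$;*
- *Let $z_{j+1}$ be a Gaussian combination of the vector $\bar x$ and the witnesses of this run.*

**Lemma 3.3** *Suppose that $\gamma(Y)>1$. The probability that all runs in Algorithm 3 are valid and that no candidate is good is at most $1/8$.*

**Proof:** Suppose first that $z=z_j$ is not good, that $\gamma(z)\ge30^{-4}$, and that the run started from $z$ is valid. Let $Y'$ consist of $\bar x$ and the witnesses of this run.

By homogeneity, we may take $\|z\|_G=1$ and $b=Gz$. Then
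$$\|b\|_T^2=\gamma(z)\|z\|_M^2\ge C_*\gamma(z),\qquad\|b\|_{M^{-1}}\le\|b\|_{G^{-1}}=1 .$$
By (5), we have $\|\bar x\|_M\le2$, and the squared $M$-norms of the witnesses sum to at most $1/2$. Hence $\sum_{y\in Y'}\|y\|_M^2\le9/2$.

We insert (6) into $\|b\|_T^2\le2\|M\bar x\|_T^2+2\|b-M\bar x\|_T^2$, and then use (3). This gives
$$\|b\|_T^2\le4\sum_{y\in Y'}\|My\|_T^2\le36\bigl(1+\gamma(Y')\bigr).$$
Since $C_*\gamma(z)\ge72$, we conclude that
$$\gamma(Y')\ge C_*\gamma(z)/72\ge30^4\gamma(z). \tag{13}$$

Next, let $z'$ be a Gaussian combination of any list $Y'$ with $\gamma(Y')>0$. Then $\gamma(z')=\gamma(Y')U/V$, where $\mathbb EV=1$ and $U$ is a convex combination of squared standard Gaussian variables. By convexity, $\mathbb EU^{-1/3}\le\mathbb E|\xi|^{-2/3}\le3$, where $\xi$ is standard Gaussian. Hölder's inequality gives $\mathbb E(V/U)^{1/4}\le3^{3/4}$, and so
$$\mathbb E\,\gamma(z')^{-1/4}\le3\,\gamma(Y')^{-1/4}. \tag{14}$$

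Let $E_j$ be the event that the three suppositions of the first paragraph hold for $z_0,\dots,z_{j-1}$. By (13), (14) and induction,
$$\mathbb E\bigl[\gamma(z_j)^{-1/4}\mathbf 1_{E_j}\bigr]\le3\cdot10^{-j}.$$
By Markov's inequality, the probability that $E_j$ holds with $\gamma(z_j)<30^{-4}$ is at most $10^{-j-1}$. Since $\gamma\le R^2$, we also have $\Pr(E_\ell)\le3R^{1/2}10^{-\ell}$.

These events cover the event in the statement. Their probabilities sum to at most $1/9+3R^{1/2}10^{-\ell}\le1/8$. □

### 3.4 A limited-memory multi-dimensional search

As in the multi-dimensional search of [19], we now retain vectors produced by whole inner runs and minimize over their span.

**Algorithm 4 (One attempt with shift $\sigma$)**
*Set $\Omega:=\{0\}$, and draw a standard Gaussian vector $v$. Perform $(m+1)\ell$ sweeps, each as follows:*

- *Set $b:=Bv$. Compute the minimizer $\omega_0$ of $\frac12\|x\|_M^2-\langle b,x\rangle$ on $\Omega$, and set $b_0:=b-M\omega_0$;*
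- *For $j=0,\dots,\ell-1$, run Algorithm 2 with $\Omega$, $b_j$ and $\alpha=64\kappa$, obtaining $\bar x_j$, $x_j^+$ and $Y_j$. Set $b_{j+1}:=b_j-M\bar x_j$, and apply Algorithm 3 to $Y_j$;*
- *If $\|b_\ell\|\le R^{-6}\|b\|$, accept the sweep: set $v:=\omega_0+\sum_j\bar x_j$, and report $v$ as a candidate. Otherwise, reject it and add $x_0^+,\dots,x_{\ell-1}^+$ to $\Omega$.*

Every $b_j$ is orthogonal to $\Omega$, as Algorithm 2 requires. The next lemma bounds the number of rejections by a determinant argument, in the spirit of Kaporin's analysis of conjugate gradients [15].

**Lemma 3.4** *If all runs are valid, and $\gamma(Y_j)\le1$ in every sweep and for every $j$, then at most $m\ell$ sweeps are rejected.*

**Proof:** We have $\|b_0\|_{M^{-1}}\le\|b\|_{M^{-1}}$. If $\|b_{j+1}\|_T\le\|b_j\|_T/3$ for all $j$, then (2) gives
$$\|b_\ell\|\le R^23^{-\ell}\|b\|\le R^{-6}\|b\|,$$
and the sweep is accepted. A rejected sweep therefore contains a run with $\|b_{j+1}\|_T>\|b_j\|_T/3$.

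For this run, set $x:=x_j^+$ and $E:=\langle b_j,x\rangle-\frac12\|x\|_M^2$. By (3), (5) and (6),
$$\frac{64\kappa}9\|b_j\|_T^2<\|b_j\|_T^2+4E .$$
Hence $2E>3\kappa\|b_j\|_T^2$, and in particular $x\ne0$. Also, $\langle b_j,x\rangle^2\ge2E\|x\|_M^2$. Since $b_j\perp\Omega$, the Cauchy-Schwarz inequality gives
$$\|x-\omega\|_{T^{-1}}^2\ge\frac{\langle b_j,x\rangle^2}{\|b_j\|_T^2}\ge3\kappa\|x\|_M^2\quad\text{for all }\omega\in\Omega. \tag{15}$$

Let $\Pi$ be the orthogonal projector onto the span of eigenvectors of $T^{1/2}HT^{1/2}$ associated with $\mu_1,\dots,\mu_m$. Set $Z:=T^{-1/2}\Pi T^{-1/2}$. Then $Z$ has rank $m$ and norm at most $R$, and (P) gives
$$T^{-1}\preceq\kappa H+Z\preceq\kappa(M+Z). \tag{16}$$
For an $M$-orthonormal basis $V$ of $\Omega$, define
$$D(\Omega):=\det\bigl(V^T(M+Z)V\bigr)=\det(I+V^TZV),$$
with $D(\{0\})=1$. By (2), $D(\Omega)\le(1+R^2)^m$.

Adding to $\Omega$ a nonzero vector $x$ which is $M$-orthogonal to it multiplies this Gram determinant by
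$$\min_{\omega\in\Omega}\frac{\|x-\omega\|_{M+Z}^2}{\|x\|_M^2}\ge1 .$$
For the vector in (15), this factor is at least $3$, by (16). Each rejection thus multiplies $D(\Omega)$ by at least $3$. There are at most $m\log_3(1+R^2)\le m\ell$ rejections. □

**Theorem 3.5** *With probability at least $1/2$, Algorithm 4 reports a good candidate.*

**Proof:** All the runs of Algorithm 2 together contain fewer than $R^7$ steps. They are thus all valid, except with probability at most $1/R$.

If some list $Y_j$ has $\gamma(Y_j)>1$, we apply Lemma 3.3 conditionally on the first such list. This is legitimate because Algorithm 3 uses independent random numbers. The probability that such a list occurs, that all runs are valid, and that no candidate is good is therefore at most $1/8$.

In the remaining case, Lemma 3.4 shows that at least $\ell$ sweeps are accepted. Choose $e_1$ with $He_1=0$ and $\|e_1\|_G=1$, and set
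$$c(v):=\frac{|\langle Ge_1,v\rangle|}{\|v\|_G}\le1 .$$
For the initial vector, $\langle Ge_1,v\rangle$ is centred Gaussian with variance at least $1/R$, and $\mathbb E\|v\|_G^2\le R^2$. Except with probability at most $2/R$, we have $|\langle Ge_1,v\rangle|\ge R^{-2}$ and $\|v\|_G\le R^2$. Then $c(v)\ge R^{-4}$.

Consider an accepted sweep which replaces $v$ with $v'$. After rescaling, and by (2),
$$\|v\|_G=1,\qquad Mv'=Gv-r,\qquad\|r\|_{G^{-1}}\le R^{-5}.$$
Since $Me_1=Ge_1$, we have $|\langle Ge_1,v'\rangle|\ge c(v)-R^{-5}$. Moreover,
$$\|v'\|_M^2=\langle Gv-r,v'\rangle\le2\|v'\|_G .$$
If $v'$ is not good, this gives $\|v'\|_G\le2/C_*$. Hence $c(v')\ge3c(v)$ whenever $c(v)\ge R^{-4}$. This cannot happen $\ell$ times, because $3^\ell R^{-4}>1$.

The total failure probability is at most $1/8+3/R\le1/2$. □

### 3.5 Choosing the shift

For an arbitrary shift, $M$ may be indefinite. Algorithm 4 is then abandoned if one of its operations is undefined. Its loops have fixed lengths, so the cost bounds hold for every shift.

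**Algorithm 5 (Computing the largest eigenpair)**
*Choose any $x\ne0$, and set $\Delta:=2K$. While $\Delta>\varepsilon$ do*

- *Draw $16C_*\ell$ independent shifts uniformly from $[\rho(x),\rho(x)+2\Delta]$, and run Algorithm 4 with each of them;*
- *Replace $x$ with the vector of largest Rayleigh quotient among $x$ and the nonzero candidates, and halve $\Delta$.*

*Return $x$.*

**Proof of Theorem 2.1:** Initially, $\lambda_1-\rho(x)\le\Delta$. Suppose that this holds at the start of a stage. With probability $1/(8C_*)$, a given shift satisfies
$$\frac\Delta{4C_*}\le\sigma-\lambda_1\le\frac\Delta{2C_*}.$$
Such a shift meets the standing assumption of Subsections 3.1–3.4. By Theorem 3.5 and (12), it yields a candidate with error at most $\Delta/2$, with probability at least $1/2$.

The stage therefore fails with probability at most $e^{-\ell}\le R^{-8}$. There are at most $\ell$ stages, and $\ell R^{-8}\le\delta$. This proves i).

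An attempt contains $O(m\ell^2)$ runs with $\alpha=64\kappa$, each costing $O(\sqrt\kappa\,\ell^{7/2})$ products and passes. Each run is followed by Algorithm 3, which costs $O(\ell^{9/2})$. There are $O(\ell^2)$ attempts, so the total is
$$O\bigl(m\,\ell^{15/2}(\sqrt\kappa+\ell)\bigr)=O(m\sqrt\kappa\,L^9).$$

Finally, $\dim\Omega\le(m+1)\ell^2$, a weighted median takes $O(N)$ operations, and only the best candidate so far is stored. This proves ii) and iii). □

## 4 Conclusion

Under assumption (P), the largest eigenpair of a symmetric definite pencil can be approximated with $m\sqrt\kappa$ matrix-vector products, up to logarithmic factors. Neither the preconditioner, nor the coarse space, nor an initial approximation has to be supplied. The conditioning of $B$ enters only through $\kappa$ and a logarithm, and the order $m\sqrt\kappa$ is optimal in the worst case. In terms of complexity, this confirms the expectation of [19] that a limited-memory search with an updated diagonal can improve on the Lanczos bound, although our update is not the quasi-Cauchy one proposed there.

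The result has limitations. The constants and the power of the logarithm are large, rounding errors are not analyzed, and we report no numerical experiments. Assumption (P) discards only small eigenvalues, so the theorem takes no advantage of large isolated eigenvalues or of clusters. Finally, the algorithm does not output a good preconditioner, so it does not settle the question of [14] on computing one.
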